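\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\fin}{\models_{\mathrm{fin}}}
\newcommand{\dn}{{\downarrow}}
\renewcommand{\phi}{\varphi}

\title{Completeness and Its Limits in the Epistemic Logic\\ of Categories with Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The epistemic logic of categories is a non-distributive modal logic interpreted on enriched formal contexts. Conradie et al.\ gave a completeness theorem, with finite countermodels, for its expansion by one fixed point connective, common knowledge. We study the expansion by all least and greatest fixed points. We prove that the Kozen--Park axioms are complete, with finite countermodels, for every sequent in which at least one side is \emph{regular}, i.e.\ has no least fixed points and no recursion through a disjunction. The other side is arbitrary. We also prove the finite model property for all sequents without least fixed points on the right. Neither condition in the definition of regularity can be omitted. Least fixed points can destroy the finite model property. With at least two agents, validity in the greatest fixed point fragment is $\Pi^0_1$-complete, and so has no recursive axiomatization.
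\end{abstract}

\section{Introduction}

Many categories are specified by saying that they are stable under some process. A group may revise a category until all its members agree on it, and a single agent may revise it until further reflection changes nothing. When categories are modelled as formal concepts, such specifications are fixed points of monotone maps on a complete lattice, which is in general not distributive.

Conradie, Frittella, Palmigiano, Piazzai, Tzimoulis and Wijnberg \cite{TARK} study a modal logic $\mathbf L$ of categories and its expansion $\mathbf L_C$ by a common knowledge operator $C$. Their main theorem says that $\mathbf L_C$ is sound and weakly complete: an underivable sequent fails in a finite enriched formal context. They propose general fixed point operators as a direction for further work.

The present paper extends their theorem in that direction. We allow all least and greatest fixed points, governed by the Kozen--Park axioms and rules. Call a formula \emph{regular} if it has no least fixed points and no recursion through a disjunction. In a sequent of $\mathbf L_C$, both sides are regular. We show that completeness and the finite model property hold as soon as \emph{either} side is regular, whatever the nesting and alternation of fixed points on the other side (Theorem~\ref{thm:main}). The finite model property extends further, to all sequents without least fixed points on the right (Theorem~\ref{thm:fmp}). On the other hand, Theorem~\ref{thm:main} becomes false if either condition on regular formulas is dropped. In particular, with two or more agents, no recursive calculus is sound and complete for arbitrary greatest fixed points (Theorem~\ref{thm:limits}).

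Our proofs do not use the filtration of \cite{TARK}, whose relations need not satisfy the compatibility condition required of a model. In Section~\ref{ssec:left} we give an example, and a proof of the theorem of \cite{TARK} which avoids the problem.

\paragraph{Structure of the paper.} Section~\ref{sec:extant} reviews earlier results and the methods we borrow. Section~\ref{sec:logic} defines the logic and its semantics. Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} lists the questions they leave open. The proofs are in the appendix (Section~\ref{sec:app}).

\section{Fixed points on categories: results and methods}
\label{sec:extant}

\subsection{Extant results}

\paragraph{Logics of formal concepts.} The epistemic reading of modal operators on formal contexts originates in \cite{WoLLIC,TARK}. Without fixed points, the finite model property has been obtained through algebraic proof theory by Greco et al.\ \cite{Greco}, and through tableaux by van der Berg et al.\ \cite{Berg}. For lattice-based languages with fixed points, Conradie, Craig, Palmigiano and Zhao \cite{CCPZ} prove canonicity of certain classes of inequalities. Ding et al.\ \cite{Ding} interpret the modal $\mu$-calculus on formal contexts, give it a game semantics, and prove invariance under bisimulation. We know of no earlier completeness theorem for this semantics which covers modal formulas with arbitrarily alternating fixed points.

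\paragraph{Other fixed point logics.} The axioms we use are those of Kozen \cite{Kozen}, proved complete over the Boolean base by Walukiewicz \cite{Wal}. Over the lattice base and \emph{without modal operators}, Santocanale \cite{San} proved completeness with respect to complete lattices, as well as decidability. Theorem~\ref{thm:limits} shows that both properties are lost when two boxes are added.

\subsection{Extant methods}

The model in Section~\ref{ssec:left} combines derivatives in the style of Brzozowski \cite{Brz} with the ideals of a partial lattice, familiar from Dean's solution of the word problem for finitely presented lattices (cf.\ \cite{FJN}). Disjunctions on the right are handled by Day's doubling construction \cite{Day,FJN}. The map $\theta$ of Section~\ref{ssec:right} is a definable analogue of the greatest-preimage maps in the theory of bounded homomorphisms of McKenzie and J\'onsson (cf.\ \cite[Chapter II]{FJN}). The lower bound uses Whitman's description of free lattices \cite{Whit} and tag systems \cite{CM}. Chvalovsk\'y \cite{Chv} used tag systems earlier to prove the undecidability of consequence in the full non-associative Lambek calculus.

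\section{Epistemic logic of categories with fixed points}
\label{sec:logic}

\paragraph{Language and axioms.} Fix a countably infinite set $\Prop$ of variables and a finite nonempty set $\Ag$ of agents. The language $\mathcal L_\mu$ is given by
\[\phi::=\bot\mid\top\mid p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Box_i\phi\mid\mu x.\phi\mid\nu x.\phi\qquad(p,x\in\Prop,\ i\in\Ag).\]
Formulas are identified up to renaming of bound variables, and substitution avoids capture. For a word $w=i_1\cdots i_n\in\Ag^*$ we write $\Box_w$ for $\Box_{i_1}\cdots\Box_{i_n}$. The empty word is $\varepsilon$.

The basic logic $\mathbf L$ of \cite{TARK} derives sequents $\phi\vdash\psi$ from the axioms and rules of bounded lattices, uniform substitution, the monotonicity rule for each $\Box_i$, and the axioms $\top\vdash\Box_i\top$ and $\Box_ip\wedge\Box_iq\vdash\Box_i(p\wedge q)$. The logic $\mathbf L_\mu$ has these axioms and rules over $\mathcal L_\mu$, together with the Kozen--Park axioms and rules:
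\[
\alpha[\mu x.\alpha/x]\vdash\mu x.\alpha\qquad
\nu x.\alpha\vdash\alpha[\nu x.\alpha/x]\qquad
\frac{\alpha[\chi/x]\vdash\chi}{\mu x.\alpha\vdash\chi}\qquad
\frac{\chi\vdash\alpha[\chi/x]}{\chi\vdash\nu x.\alpha}.
\]

\paragraph{Interpretation in enriched formal contexts.} A formal context $(A,X,I)$ consists of objects $A$, features $X$ and a relation $I\subseteq A\times X$. For $S\subseteq A\times X$, put
\[S^\uparrow[B]=\{x\mid aSx\text{ for all }a\in B\},\qquad S^\downarrow[Y]=\{a\mid aSx\text{ for all }x\in Y\}.\]
A \emph{concept} is a pair $(B,Y)$ with \emph{extent} $B=I^\downarrow[Y]$ and \emph{intent} $Y=I^\uparrow[B]$. Inclusion of extents makes the concepts a complete lattice. An \emph{enriched} formal context also has a relation $R_i\subseteq A\times X$ for each agent. These relations must be \emph{$I$-compatible}: every $R_i^\downarrow[\{x\}]$ is an extent and every $R_i^\uparrow[\{a\}]$ is an intent. Then $\Box_i(B,Y)$ is the concept with extent $R_i^\downarrow[Y]$.

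A \emph{model} $M$ is an enriched formal context with a valuation of the variables in concepts. The value $\phi^M$ is computed in the concept lattice, with $\mu$ and $\nu$ read as least and greatest fixed points. The sequent $\phi\vdash\psi$ \emph{holds} in $M$ if $\phi^M\le\psi^M$. It is \emph{valid}, written $\phi\models\psi$, if it holds in all models. We write $\phi\fin\psi$ if it holds in all finite models.

\paragraph{Common knowledge.} With $x$ fresh, define
\[C(\phi):=\nu x.\bigwedge_{i\in\Ag}(\Box_i\phi\wedge\Box_ix).\]
Boxes preserve all meets (Lemma~\ref{lem:rep}), so $C(\phi)$ denotes $\bigwedge_{w\neq\varepsilon}\Box_w\phi$, as it does in \cite{TARK}. The language $\mathcal L_C$ consists of the formulas in which fixed points occur only through $C$. The logic $\mathbf L_C$ extends $\mathbf L$ by making $C$ a monotone normal box, and by adding
\[C(\phi)\vdash\bigwedge_{i}(\Box_i\phi\wedge\Box_iC(\phi))
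\qquad\text{and}\qquad
\frac{\chi\vdash\bigwedge_i\Box_i\phi\qquad\{\chi\vdash\Box_i\chi\mid i\in\Ag\}}{\chi\vdash C(\phi)}.\]

\section{Regular categories and main results}
\label{sec:results}

\subsection{Regular categories}

\begin{definition}\label{def:reg}
A formula is \emph{regular} if
\begin{enumerate}
\item it is $\mu$-free, and
\item for each subformula $\nu x.\alpha$, no free occurrence of $x$ in $\alpha$ lies inside a disjunction of $\alpha$.
\end{enumerate}
\end{definition}

Disjunctions and fixed points may still be nested to any depth, as in $C(p\vee C(q\vee r))$. Indeed, all $\mathcal L_C$-formulas are regular. So is the introspection formula $\nu x.\Box_i(x\wedge p)$ mentioned in \cite[Section 5]{TARK}. Regular formulas are also closed under common knowledge of any subgroup of agents. More generally, they are closed under the box $[\pi]$ of any regular expression $\pi$ over $\Ag$, with $[\pi^*]\phi:=\nu x.(\phi\wedge[\pi]x)$.

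\subsection{Results}

\paragraph{Completeness.} In our main theorem, one side of the sequent is unrestricted. In particular, it need not be guarded or alternation-free.

\begin{theorem}\label{thm:main}
Let $\phi,\psi\in\mathcal L_\mu$, and suppose that at least one of them is regular. Then
\[\phi\vdash\psi\text{ is derivable in }\mathbf L_\mu\quad\text{iff}\quad\phi\models\psi\quad\text{iff}\quad\phi\fin\psi.\]
Validity of such sequents is decidable.
\end{theorem}

\paragraph{Arbitrary greatest fixed points.} For $\mu$-free $\psi$, let $\psi^{(n)}$ be the fixed-point-free formula obtained by replacing, from the inside out, each $\nu x.\alpha$ by the $n$-th iterate of $x\mapsto\alpha$ on $\top$.

\begin{theorem}\label{thm:fmp}
Let $\phi,\psi\in\mathcal L_\mu$, and suppose that $\psi$ is $\mu$-free. Then
\[\phi\vdash\psi^{(n)}\text{ is derivable in }\mathbf L_\mu\text{ for every }n\quad\text{iff}\quad\phi\models\psi\quad\text{iff}\quad\phi\fin\psi.\]
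\end{theorem}

Thus one infinitary rule suffices for completeness on these sequents. With two or more agents, part (2) of the next theorem rules out any effective replacement for that rule.

\paragraph{Limits.} Both clauses of Definition~\ref{def:reg} are needed.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item For any agent $i$, the disjunction-free sequent
\[(\mu x.\Box_ix)\wedge\nu y.(p\wedge\Box_iy)\ \vdash\ \mu z.(p\wedge\Box_iz)\]
holds in all finite models but is not valid.
\item If $|\Ag|\ge2$, the set of valid sequents between $\mu$-free formulas is $\Pi^0_1$-complete. Hardness already holds for sequents $\nu x.\alpha\vdash\Box_w\nu y.\beta$ with $\alpha,\beta\in\mathcal L_C$. Hence no sound calculus with a recursively enumerable set of theorems derives all valid sequents of this form.
\end{enumerate}
\end{theorem}

So, with two agents and either clause deleted, there is an underivable sequent without finite countermodels in which \emph{both} sides satisfy the remaining clause. Part (1) also shows that the hypothesis of Theorem~\ref{thm:fmp} cannot be omitted.

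\section{Conclusions and further directions}
\label{sec:concl}

Induction and coinduction suffice to compare a regular category with any category definable by fixed points, in either direction. They do not suffice, in general, to compare two categories which are both defined by recursion through joins.

\paragraph{Infinite models.} Theorem~\ref{thm:limits}(1) concerns finite countermodels. It leaves open whether $\mathbf L_\mu$ is complete with respect to all models when one side contains least fixed points but has no recursion through a disjunction.

\paragraph{Complexity.} The finite models we construct are very large, and we do not determine the complexity of the decidable problems in Theorem~\ref{thm:main}. The reduction for Theorem~\ref{thm:limits}(2) says nothing about a single agent.

\paragraph{Richer logics.} We have worked with the boxes of the minimal logic of \cite{TARK}. Diamonds, nominals, and epistemic axioms such as factivity would require changes to our model constructions.

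\appendix
\section{Soundness, completeness and incompleteness}
\label{sec:app}

Sections~\ref{ssec:alg} and~\ref{ssec:constr} collect general lemmas and two model constructions. Theorem~\ref{thm:main} is proved in Sections~\ref{ssec:left} and~\ref{ssec:right}, Theorem~\ref{thm:fmp} in Section~\ref{ssec:fmp}, and Theorem~\ref{thm:limits} in Section~\ref{ssec:limits}.

\subsection{Algebraic semantics and soundness}
\label{ssec:alg}

The first lemma is well known.

\begin{lemma}\label{lem:rep}
Up to isomorphism, the concept lattices of (finite) enriched formal contexts are exactly the (finite) complete lattices with operations $\Box_i$ preserving all meets.
\end{lemma}
\begin{proof}
An object $a$ is in the extent of $\Box_i(B,Y)$ iff $Y\subseteq R_i^\uparrow[\{a\}]$. The latter set is an intent, and the intent of a meet is the least intent containing the given ones. So $\Box_i$ preserves all meets.

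Conversely, given such a lattice $M$, put $A=X=M$, let $I$ be $\le$, and let $aR_ix$ iff $a\le\Box_ix$. The extents are the principal ideals and the intents are the principal filters. We have $R_i^\downarrow[\{x\}]=\dn\Box_ix$. The set $R_i^\uparrow[\{a\}]$ is an up-set closed under all meets, hence principal. Finally $R_i^\downarrow[{\uparrow}m]=\dn\Box_im$.
\end{proof}

From now on, a model is such a lattice together with a valuation. Soundness of $\mathbf L_\mu$ and $\mathbf L_C$ is then immediate from the Knaster--Tarski theorem.

Let $T$ be the Lindenbaum--Tarski algebra of $\mathbf L_\mu$. We identify a formula with its class, so that $\phi\le\psi$ in $T$ means that $\phi\vdash\psi$ is derivable. If $N$ is a model or $T$, then $\phi^N(v)$ is the value of $\phi$ under an assignment $v$. In $T$ it is computed by substitution, and $\phi^T=\phi$. By the Kozen--Park rules, formulas induce monotone maps on $T$, and $\mu$ and $\nu$ denote least prefixed and greatest postfixed points in $T$. In particular they denote fixed points.

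\begin{lemma}\label{lem:transfer}
Let $N$ be a model or $T$.
\begin{enumerate}
\item Let $M$ be a model, and let $\beta:M\to N$ preserve all joins and satisfy $\beta(\Box_im)\le\Box_i\beta(m)$. Then $\beta(\phi^M(v))\le\phi^N(\beta\circ v)$ for every $\phi$.
\item Let $M$ be a complete lattice, and let $\gamma:M\to N$ preserve all meets. Then $t^N(\gamma\circ v)\le\gamma(t^M(v))$ for every box-free formula $t$.
\item A bounded lattice homomorphism between finite lattices commutes with the evaluation of box-free formulas. If it also preserves the boxes, it commutes with the evaluation of all formulas.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (1) by induction on $\phi$. Only the binders need an argument. Let $f$ and $g$ be the maps induced on $M$ and $N$ by the body of the binder, so that $\beta f\le g\beta$ by induction. Then $\beta(\nu f)=\beta f(\nu f)\le g\beta(\nu f)$, whence $\beta(\nu f)\le\nu g$. Since $\beta$ preserves joins, there is a largest $m$ with $\beta(m)\le\mu g$. We have $\beta f(m)\le g\beta(m)\le\mu g$, so $f(m)\le m$. Hence $\mu f\le m$ and $\beta(\mu f)\le\mu g$.

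Item (2) follows by the order-dual argument. Item (3) holds because fixed points in finite lattices are reached by finite iteration from $\bot$ or $\top$.
\end{proof}

We write $\eta$ for either binder. The \emph{successors} of $\alpha\wedge\alpha'$ and of $\alpha\vee\alpha'$ are $\alpha$ and $\alpha'$. The successor of $\Box_i\alpha$ is $\alpha$, and that of $\eta x.\alpha$ is its \emph{unfolding} $\alpha[\eta x.\alpha/x]$. The Fischer--Ladner closure $\Cl(\chi)$ is the least set which contains $\chi$ and is closed under successors. Substitution preserves the successor relation, and
\[\Cl(\eta x.\alpha)=\{\eta x.\alpha\}\cup\{\delta[\eta x.\alpha/x]\mid\delta\in\Cl(\alpha)\}.\]
In particular $\Cl(\chi)$ is finite.

The \emph{depth} of a formula is its greatest number of nested disjunctions. Unfolding a regular formula substitutes only at positions outside all disjunctions. Hence the successors of a regular formula are regular and have no greater depth. The successors of a disjunction have strictly smaller depth.

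\begin{lemma}[Coinduction]\label{lem:coind}
Let $N$ be a model or $T$, let $K$ be a set of $\mu$-free formulas, and let $z_\chi\in N$ for $\chi\in K$. Suppose that for each $\chi\in K$ either $z_\chi\le\chi^N$, or $z_\chi$ is the left side of a true inequality of one of the following forms, with all indices in $K$:
\[z_{\alpha\wedge\alpha'}\le z_\alpha\wedge z_{\alpha'},\qquad
z_{\alpha\vee\alpha'}\le z_\alpha\vee z_{\alpha'},\qquad
z_{\Box_i\alpha}\le\Box_iz_\alpha,\qquad
z_{\nu x.\alpha}\le z_{\alpha[\nu x.\alpha/x]}.\]
Then $z_\chi\le\chi^N$ for every $\chi\in K$.
\end{lemma}
\begin{proof}
Replace $z_\chi$ by $z_\chi\vee\chi^N$, and put $z_\chi=\chi^N$ for $\mu$-free $\chi\notin K$. Now the four inequalities hold for all $\mu$-free formulas, and $z_\chi=\chi^N$ for variables and constants. We show by induction on the $\mu$-free formula $\alpha$ that
\[z_{\alpha\sigma}\le\alpha^N(v_\sigma),\qquad\text{where }v_\sigma(y):=z_{\sigma(y)},\]
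for every substitution $\sigma$ of $\mu$-free formulas. The only case which is not immediate is $\alpha=\nu x.\delta$. Put $\sigma'=\sigma[x\mapsto\alpha\sigma]$. The unfolding of $\alpha\sigma$ is $\delta\sigma'$, so
\[z_{\alpha\sigma}\le z_{\delta\sigma'}\le\delta^N(v_\sigma[x\mapsto z_{\alpha\sigma}]).\]
Thus $z_{\alpha\sigma}$ is a postfixed point, and lies below $\alpha^N(v_\sigma)$. The lemma is the case of the identity substitution.
\end{proof}

Call a formula \emph{basic} if it is a variable or has the form $\Box_i\delta$.

\begin{lemma}\label{lem:nf}
For every $\chi$ there is a box-free formula $t_\chi$, whose free variables are placeholders for the basic formulas $b\in\Cl(\chi)$, such that $\chi=t_\chi^T(b\mapsto b)$. Consequently $\chi^M=t_\chi^M(b\mapsto b^M)$ in every model $M$.
\end{lemma}
\begin{proof}
We use induction on $\chi$, the only nontrivial case being $\chi=\eta x.\alpha$. In $T$ we have $\alpha=t_\alpha(x,\vec b)$, where $\vec b$ lists the basic formulas of $\Cl(\alpha)$ other than $x$. Put $f(y,z)=t_\alpha(y,\vec b[z/x])$, so that $\chi=\eta y.f(y,y)$. Let $\chi'=\eta y.f(y,\chi)$. Each $b[\chi/x]$ is a basic formula of $\Cl(\chi)$, so it suffices to show $\chi=\chi'$.

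Suppose $\eta=\mu$. From $f(\chi,\chi)=\chi$ we get $\chi'\le\chi$. Then $f(\chi',\chi')\le f(\chi',\chi)=\chi'$, which gives $\chi\le\chi'$. The case $\eta=\nu$ is dual.
\end{proof}

\subsection{Two constructions on finite models}
\label{ssec:constr}

Let $M$ be a finite model.

\paragraph{Doubling.} Given formulas $\chi_1,\chi_2$, let $U=\dn\chi_1^M\cup\dn\chi_2^M$, and give
\[M_U:=(M\times\{0\})\cup((M\setminus U)\times\{1\})\]
the product order. Since $U$ is a down-set, $M_U$ is a lattice. Joins are computed coordinatewise. So are meets, except that the second coordinate is set to $0$ when the first falls in $U$. An element is \emph{low} if its second coordinate is $0$.

The first projection $\pi$ is a bounded lattice homomorphism. Let $m^+$ be the largest element with first coordinate $m$. Then $z\le m^+$ iff $\pi z\le m$, so $m\mapsto m^+$ preserves meets. Therefore
\[\Box_iz:=(\Box_i\pi z)^+,\qquad p^{M_U}:=(p^M)^+\]
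make $M_U$ a finite model.

\begin{lemma}\label{lem:double}
We have $\pi(\chi^{M_U})=\chi^M$ for all $\chi$, and $b^{M_U}=(b^M)^+$ for all basic $b$. Moreover $(\chi_1\vee\chi_2)^{M_U}$ is low.
\end{lemma}
\begin{proof}
The map $\pi$ preserves the boxes and the valuation. So Lemma~\ref{lem:transfer}(3) gives the first claim, and the second follows from it. The elements $\chi_1^{M_U}$ and $\chi_2^{M_U}$ project into $U$. Hence they are low, and so is their join.
\end{proof}

\paragraph{Shifting.} Let $M^{[n]}$ be the product lattice of all families $z=(z_w)$ of elements of $M$, indexed by the words $w\in\Ag^*$ of length at most $n$. Define
\[(\Box_iz)_\varepsilon=\Box_i(z_\varepsilon),\qquad(\Box_iz)_{iw}=z_w,\qquad(\Box_iz)_{jw}=\top\quad(j\neq i).\]
These operations preserve meets. Give each variable $p$ the value $p^M$ at $\varepsilon$ and $\top$ at all other coordinates. Then $M^{[n]}$ is a finite model.

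\begin{lemma}\label{lem:shift}
If $|w|\le n$, then the $w$-th coordinate of $(\Box_w\xi)^{M^{[n]}}$ is $\xi^M$.
\end{lemma}
\begin{proof}
We have $(\Box_wz)_w=z_\varepsilon$, and Lemma~\ref{lem:transfer}(3) applies to the projection $z\mapsto z_\varepsilon$.
\end{proof}

\subsection{Completeness for a regular left side}
\label{ssec:left}

Fix a regular formula $\phi$. Let $K_n$ be the set of members of $\Cl(\phi)$ of depth at most $n$. Define an increasing sequence of finite sets by
\[D_{-1}=\varnothing,\qquad D_n=\mathcal P\big(K_n\cup(D_{n-1}\times D_{n-1})\big),\]
and let $D=D_n$, where $n$ is the depth of $\phi$. For $d\in D$, define $|d|\in T$ recursively as the meet of the formulas in $d$ and of the elements $|d'|\vee|d''|$ for $(d',d'')\in d$.

For $\chi\in\Cl(\phi)$, let $c(\chi)$ be the least set which contains $\chi$ and is closed under taking conjuncts and unfoldings. By recursion on depth and on $n$ respectively, put
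\begin{align*}
e(\chi)&:=c(\chi)\cup\{(e(\alpha),e(\alpha'))\mid\alpha\vee\alpha'\in c(\chi)\},\\
\partial_id&:=(d\cap\{\bot\})\ \cup\bigcup_{\Box_i\alpha\in d}e(\alpha)\ \cup\ \{(\partial_id',\partial_id'')\mid(d',d'')\in d\}\qquad(d\in D_n).
\end{align*}
The properties of depth noted before Lemma~\ref{lem:coind} ensure that $e(\chi)\in D_n$ for $\chi\in K_n$, and that $\partial_i$ maps $D_n$ into $D_n$. This is where clause (2) of Definition~\ref{def:reg} is used.

\begin{lemma}\label{lem:deriv}
In $T$ we have $\chi\le|e(\chi)|$ for $\chi\in\Cl(\phi)$, and $|d|\le\Box_i|\partial_id|$ for $d\in D$.
\end{lemma}
\begin{proof}
The formula $\chi$ lies below every member of $c(\chi)$, so the first claim follows by induction on depth. The second is proved for $d\in D_n$ by induction on $n$. It is trivial if $\bot\in d$. If $\Box_i\alpha\in d$, then $|d|\le\Box_i|e(\alpha)|$ by the first claim. If $(d',d'')\in d$, then
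\[|d|\le\Box_i|\partial_id'|\vee\Box_i|\partial_id''|\le\Box_i(|\partial_id'|\vee|\partial_id''|).\]
Since $\Box_i$ preserves finite meets, the claim follows.
\end{proof}

Call $J\subseteq D$ \emph{closed} if it contains every $d$ such that $\bot\in d$, and every $d$ such that $(d',d'')\in d$ for some $d',d''\in J$. The closed sets form a finite lattice $M_\phi$, with intersection as meet. By the definition of $\partial_i$, the set
\[\Box_iJ:=\{d\in D\mid\partial_id\in J\}\]
is closed whenever $J$ is. The operation $\Box_i$ preserves intersections. Interpret each variable $p$ as the least closed set containing all $d$ with $p\in d$. Then $M_\phi$ is a finite model.

\begin{lemma}[Truth lemma]\label{lem:truth}
For every $\psi\in\mathcal L_\mu$, if $d\in\psi^{M_\phi}$ then $|d|\le\psi$. Moreover $e(\phi)\in\phi^{M_\phi}$.
\end{lemma}
\begin{proof}
Define $\beta:M_\phi\to T$ by $\beta(J)=\bigvee_{d\in J}|d|$. For each $a\in T$, the set $\{d\mid|d|\le a\}$ is closed. Hence $\beta$ has a right adjoint, so it preserves joins, and also $\beta(p^{M_\phi})\le p$. Lemma~\ref{lem:deriv} gives $\beta(\Box_iJ)\le\Box_i\beta(J)$. By Lemma~\ref{lem:transfer}(1), $\beta(\psi^{M_\phi})\le\psi$, which is the first claim.

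For the second, let $z_\chi$ be the least closed set containing all $d\supseteq e(\chi)$, for $\chi\in\Cl(\phi)$. We check the hypothesis of Lemma~\ref{lem:coind}.
\begin{itemize}
\item If $\chi$ is a variable or a constant, then $z_\chi\subseteq\chi^{M_\phi}$ by definition.
\item If $\chi'$ is a conjunct or the unfolding of $\chi$, then $e(\chi')\subseteq e(\chi)$, so $z_\chi\subseteq z_{\chi'}$.
\item If $d\supseteq e(\alpha\vee\alpha')$, then $(e(\alpha),e(\alpha'))\in d$. As $e(\alpha)\in z_\alpha$ and $e(\alpha')\in z_{\alpha'}$, we get $d\in z_\alpha\vee z_{\alpha'}$.
\item If $d\supseteq e(\Box_i\alpha)$, then $\partial_id\supseteq e(\alpha)$, so $d\in\Box_iz_\alpha$.
\end{itemize}
Therefore $e(\phi)\in z_\phi\subseteq\phi^{M_\phi}$.
\end{proof}

\begin{proposition}[Completeness]\label{prop:left}
Let $\phi$ be regular and $\psi\in\mathcal L_\mu$. If $\phi\vdash\psi$ holds in the finite model $M_\phi$, then it is derivable in $\mathbf L_\mu$.
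\end{proposition}
\begin{proof}
By Lemma~\ref{lem:truth}, $e(\phi)\in\psi^{M_\phi}$ and hence $|e(\phi)|\le\psi$. By Lemma~\ref{lem:deriv}, $\phi\le|e(\phi)|$.
\end{proof}

\begin{corollary}\label{cor:LC}
An $\mathcal L_C$-sequent which is not derivable in $\mathbf L_C$ fails in a finite model. Hence $\mathbf L_\mu$ is conservative over $\mathbf L_C$.
\end{corollary}
\begin{proof}
Repeat the argument with the Lindenbaum--Tarski algebra of $\mathbf L_C$ in place of $T$. The closure of an $\mathcal L_C$-formula lies in $\mathcal L_C$, and $C(\alpha)$ entails its unfolding by an axiom. So Lemma~\ref{lem:deriv} still holds. The inequality $\beta(\psi^{M_\phi})\le\psi$ is now proved directly by induction on $\psi\in\mathcal L_C$. For $\psi=C(\alpha)$, the element $a=\beta(\psi^{M_\phi})$ satisfies $a\le\Box_i\alpha$ and $a\le\Box_ia$ for all $i$. The rule for $C$ gives $a\le C(\alpha)$.
\end{proof}

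\paragraph{Comparison with the filtration of \cite{TARK}.} The first statement of Corollary~\ref{cor:LC} is the completeness theorem of \cite{TARK}. The proof in \cite[Section A.4]{TARK} filters the canonical model through a finite set $\Phi$, and asserts that the resulting relations are $I$-compatible. This can fail. In the notation used there, take one agent, the sequent $\top\vdash\Box p\vee\Box q$, and the feature $\overline x$ given by the ideal generated by $p\vee q$. The objects generated by $\Box p$ and by $\Box q$ belong to $R^\downarrow[\overline x]$. The object generated by $\Box p\vee\Box q$ therefore belongs to its Galois closure.

That object belongs to $R^\downarrow[\overline x]$ itself only if $\Box p\vee\Box q\vdash\Box\tau$ and $\tau\vdash p\vee q$ are derivable for some $\tau\in\Phi$. By Lemma~\ref{lem:shift}, the first sequent forces $p\vee q\fin\tau$. Every member of $\Phi$ with this property is equivalent to $\top$, so the second sequent fails. Thus $R^\downarrow[\overline x]$ is not an extent.

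\subsection{Completeness for a regular right side}
\label{ssec:right}

Now fix an arbitrary $\phi\in\mathcal L_\mu$, and let $B$ be the finite set of basic formulas in $\Cl(\phi)$. Preservation of meets always includes the empty meet.

\begin{definition}
An \emph{approximation} is a pair $(M,\gamma)$, where $M$ is a finite model and $\gamma:M\to T$ is a meet-preserving map with $b\le\gamma(b^M)$ for all $b\in B$. It is \emph{adequate} for $\chi$ if $\gamma(\chi^M)\le\chi$.
\end{definition}

By Lemmas~\ref{lem:nf} and~\ref{lem:transfer}(2), every approximation satisfies
\begin{equation}\label{eq:approx}
\phi\le t_\phi^T(b\mapsto\gamma(b^M))\le\gamma(\phi^M).
\end{equation}
Our aim is to find an adequate approximation for each regular formula.

\begin{lemma}\label{lem:adequate}
\begin{enumerate}
\item If $\xi$ is a variable or $\bot$, then $\xi$ has an adequate approximation.
\item If each of finitely many formulas has an adequate approximation, then one approximation is adequate for all of them.
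\item If $\chi_1$ and $\chi_2$ have adequate approximations, then so does $\chi_1\vee\chi_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), take $M=\{0<1\}$ with all boxes constantly $1$. Give $\xi$ the value $0$ if it is a variable, and give all other variables the value $1$. Put $\gamma(0)=\xi$ and $\gamma(1)=\top$.

For (2), take the product of the models and the map $(m_j)_j\mapsto\bigwedge_j\gamma_j(m_j)$.

For (3), let $(M,\gamma)$ be adequate for both formulas, and form $M_U$. The assignment
\[\gamma'(m,1)=\gamma(m),\qquad\gamma'(m,0)=\gamma(m)\wedge(\chi_1\vee\chi_2)\]
defines a meet-preserving map on $M\times\{0,1\}$. If $m\in U$, then $\gamma(m)\le\chi_1$ or $\gamma(m)\le\chi_2$, so $\gamma'(m,0)=\gamma'(m,1)$. Hence the restriction of $\gamma'$ to $M_U$ preserves the meets of $M_U$, and $\gamma'(m^+)=\gamma(m)$ for all $m$. By Lemma~\ref{lem:double}, $(M_U,\gamma')$ is an approximation and is adequate for $\chi_1\vee\chi_2$.
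\end{proof}

The next lemma uses least fixed points to define the invariants needed for coinduction.

\begin{lemma}\label{lem:theta}
Let $H$ be a finite lattice, and let $\hat b\in H$ for $b\in B$. Among the meet-preserving maps $\theta:H\to T$ with $b\le\theta(\hat b)$ for all $b\in B$, there is a pointwise least one.
\end{lemma}
\begin{proof}
These maps are exactly the solutions in $T$ of the finite system
\[y_h\ \ge\ \bigvee\{b\in B\mid\hat b=h\}\ \vee\ \bigvee\Big\{\bigwedge_{h'\in S}y_{h'}\ \Big|\ S\subseteq H,\ \bigwedge S\le h\Big\}\qquad(h\in H).\]
Such a system has a least solution, given by formulas, by Beki\'c's elimination \cite{Bekic}. Indeed, let $y\ge g(y,\vec y)$ be its first inequality. Inductively, let $\vec s(y)$ be the least solution of the others, with $y$ as a parameter. Then $y_0=\mu y.g(y,\vec s(y))$ and $\vec s(y_0)$ form the least solution of the whole system.
\end{proof}

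\begin{lemma}\label{lem:key}
Every regular formula $\psi$ has an adequate approximation.
\end{lemma}
\begin{proof}
We use induction on the depth of $\psi$. A \emph{path} is a finite, possibly empty, sequence of successor steps none of which starts at a disjunction. Let $K$ be the finite set of formulas reachable from $\psi$ by a path. Let $E\subseteq K$ consist of the members which are variables, disjunctions or $\bot$. By the induction hypothesis and Lemma~\ref{lem:adequate}, there is an approximation $(M,\gamma)$ adequate for all $\xi\in E$.

For $\chi\in K$ and $\xi\in E$, write $\chi\xrightarrow{w}\xi$ if there is a path from $\chi$ to $\xi$ whose box steps spell $w$. In that case $\chi\models\Box_w\xi$.

\medskip\noindent\emph{Step 1: a finite lattice on which the agents act.}
Let $V=M^B$ be the finite set of maps $B\to M$. For $v\in V$, define $i\cdot v\in V$ by
\[(i\cdot v)(b)=\begin{cases}t_\delta^M(v)&\text{if }b=\Box_i\delta,\\ \top&\text{otherwise.}\end{cases}\]
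This makes sense because $\Cl(\delta)\subseteq\Cl(\phi)$. Put $v_\varepsilon(b)=b^M$ and $v_{iw}=i\cdot v_w$.

Let $H$ be the product lattice $M^V$. Define $\hat b\in H$ and lattice homomorphisms $\sigma_i:H\to H$ by
\[\hat b(v)=v(b),\qquad(\sigma_ih)(v)=h(i\cdot v).\]
Let $\theta$ be the map of Lemma~\ref{lem:theta}. We claim that for all $h\in H$,
\begin{equation}\label{eq:theta}
\theta(h)\le\gamma(h(v_\varepsilon))\qquad\text{and}\qquad\theta(h)\le\Box_i\theta(\sigma_ih).
\end{equation}
Both right-hand sides are meet-preserving functions of $h$. By the minimality of $\theta$, it suffices to show that their values at $\hat b$ are above $b$. For the first, the value is $\gamma(b^M)\ge b$. For the second, if $b$ is not of the form $\Box_i\delta$, then $\sigma_i\hat b=\top$ and the value is $\top$. If $b=\Box_i\delta$, then $\sigma_i\hat b=t_\delta^H(a\mapsto\hat a)$, with $a$ ranging over $B$. Lemmas~\ref{lem:nf} and~\ref{lem:transfer}(2) give
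\[\delta\le t_\delta^T(a\mapsto\theta(\hat a))\le\theta(\sigma_i\hat b),\]
and we apply $\Box_i$. This proves \eqref{eq:theta}.

\medskip\noindent\emph{Step 2: coinduction.}
For $\chi\in K$, define $k_\chi\in H$ by
\[k_\chi(v)=\bigwedge\{\xi^M\mid\chi\xrightarrow{w}\xi\text{ for some }w\text{ with }v_w=v\}.\]
We check that $z_\chi=\theta(k_\chi)$ satisfies the hypothesis of Lemma~\ref{lem:coind} in $T$. The case $\chi=\top$ is trivial.
\begin{itemize}
\item If $\chi\in E$, then $k_\chi(v_\varepsilon)\le\chi^M$. So $z_\chi\le\gamma(\chi^M)\le\chi$ by \eqref{eq:theta} and adequacy.
\item If $\chi'$ is a conjunct or the unfolding of $\chi$, then $k_\chi\le k_{\chi'}$, so $z_\chi\le z_{\chi'}$.
\item If $\chi=\Box_i\chi'$, then $\chi'\xrightarrow{w}\xi$ implies $\chi\xrightarrow{iw}\xi$, and $v_{iw}=i\cdot v_w$. Hence $\sigma_ik_\chi\le k_{\chi'}$. By \eqref{eq:theta}, $z_\chi\le\Box_iz_{\chi'}$.
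\end{itemize}
We conclude that $\theta(k_\psi)\le\psi$.

\medskip\noindent\emph{Step 3: the model.}
There are only finitely many pairs $(v_w,\xi)$ with $\psi\xrightarrow{w}\xi$. Choose $n$ so that each of them arises from some such $w$ of length at most $n$, and let $N=M^{[n]}$. We have
\[(b^N)_w=v_w(b)\qquad(b\in B,\ |w|\le n),\]
by induction on $|w|$. For $w=\varepsilon$ this is Lemma~\ref{lem:shift}. At $iw$ both sides are $\top$ unless $b=\Box_i\delta$. In that case Lemmas~\ref{lem:nf} and~\ref{lem:transfer}(3) give $(b^N)_{iw}=(\delta^N)_w=t_\delta^M(v_w)=v_{iw}(b)$.

Define a meet-preserving map $\rho:N\to H$ by
\[\rho(z)(v)=\bigwedge\{z_w\mid|w|\le n,\ v_w=v\}.\]
Then $\hat b\le\rho(b^N)$, so $(N,\theta\circ\rho)$ is an approximation. If $\psi\xrightarrow{w}\xi$ and $|w|\le n$, then $\psi\models\Box_w\xi$ and Lemma~\ref{lem:shift} give $(\psi^N)_w\le\xi^M$. By the choice of $n$, it follows that $\rho(\psi^N)\le k_\psi$. Therefore $\theta(\rho(\psi^N))\le\theta(k_\psi)\le\psi$.
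\end{proof}

\begin{proposition}[Completeness]\label{prop:right}
Let $\phi\in\mathcal L_\mu$ and let $\psi$ be regular. If $\phi\fin\psi$, then $\phi\vdash\psi$ is derivable in $\mathbf L_\mu$.
\end{proposition}
\begin{proof}
Let $(M,\gamma)$ be adequate for $\psi$. By \eqref{eq:approx}, $\phi\le\gamma(\phi^M)\le\gamma(\psi^M)\le\psi$.
\end{proof}

The equivalences of Theorem~\ref{thm:main} follow from soundness and Propositions~\ref{prop:left} and~\ref{prop:right}. To decide a sequent with a regular side, search in parallel for a derivation and for a finite countermodel.

\subsection{Finite models for greatest fixed points}
\label{ssec:fmp}

We show that $\fin$ can be decomposed along boxes and disjunctions on the right. In the next two lemmas, all formulas are arbitrary.

\begin{lemma}\label{lem:splitbox}
If $\phi\fin\Box_i\chi$, then there is $\phi'$ with $\phi\models\Box_i\phi'$ and $\phi'\fin\chi$.
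\end{lemma}
\begin{proof}
For basic $b$, let $b'=\delta$ if $b=\Box_i\delta$, and $b'=\top$ otherwise. Then $b\models\Box_ib'$. Let $\phi'$ be the result of substituting $b'$ for the placeholder of $b$ in $t_\phi$. In any model, Lemma~\ref{lem:transfer}(2) with $\gamma=\Box_i$ shows that $\phi\vdash\Box_i\phi'$ holds.

Let $M$ be finite and $N=M^{[1]}$. We have $(b^N)_i=(b')^M$ for basic $b$, and hence $(\phi^N)_i=(\phi')^M$ by Lemma~\ref{lem:transfer}(3). By Lemma~\ref{lem:shift}, the $i$-th coordinate of $\phi^N\le(\Box_i\chi)^N$ is the inequality $(\phi')^M\le\chi^M$.
\end{proof}

\begin{lemma}\label{lem:splitjoin}
If $\phi\fin\chi_1\vee\chi_2$, then there are $\phi_1,\phi_2$ with $\phi\models\phi_1\vee\phi_2$ and $\phi_j\fin\chi_j$ for $j=1,2$.
\end{lemma}
\begin{proof}
Put $\phi_j=\bigvee\{\delta\in\Cl(\phi)\mid\delta\fin\chi_j\}$ and $c=\phi_1\vee\phi_2$. We show that $\phi\le c$ in $T$. Taking a product of finitely many countermodels, choose a finite $M$ such that $\delta^M\le\chi_j^M$ implies $\delta\fin\chi_j$, for $\delta\in\Cl(\phi)$ and $j=1,2$. Form $M_U$. Then
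\begin{equation}\label{eq:U}
\delta\in\Cl(\phi)\text{ and }\delta^M\in U\quad\text{imply}\quad\delta\le c.
\end{equation}
Let $\sigma$ be a substitution, $u$ an assignment in $M_U$, and $v$ an assignment in $T$. Call $(\sigma,u,v)$ \emph{matching} if, for every variable $x$,
\[\pi u(x)=\sigma(x)^M,\qquad v(x)\le\sigma(x),\qquad\text{and }v(x)\le c\text{ whenever }u(x)\in(M\setminus U)\times\{0\}.\]

\smallskip\noindent\emph{Claim.} If $(\sigma,u,v)$ is matching, $\alpha\sigma\in\Cl(\phi)$, and $\alpha^{M_U}(u)$ is low, then $\alpha^T(v)\le c$.

\smallskip
We use induction on $\alpha$. Put $m=(\alpha\sigma)^M$ and $a=\alpha^T(v)$. Then $\alpha^{M_U}(u)=(m,0)$ and $a\le\alpha\sigma$. If $m\in U$, we are done by \eqref{eq:U}. So assume $m\notin U$.

Then $\alpha$ is neither $\top$ nor a box formula, since its value would be $m^+=(m,1)$. The cases of $\bot$ and of variables are immediate. If $\alpha$ is a disjunction, both disjuncts have low values. If $\alpha$ is a conjunction, the meet is computed coordinatewise, so some conjunct has a low value. In both cases the induction hypothesis gives $a\le c$.

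Let $\alpha=\eta x.\delta$ and $\sigma'=\sigma[x\mapsto\alpha\sigma]$. Then $\delta\sigma'\in\Cl(\phi)$. Let $f$ and $g$ be the functions of $x$ which $\delta$ induces on $M_U$ and $T$, under $u$ and $v$.
\begin{itemize}
\item If $\eta=\mu$, then $f(m,0)=(m,0)$. Apply the induction hypothesis to $\delta$ and the matching triple $(\sigma',u[x\mapsto(m,0)],v[x\mapsto a\wedge c])$. It gives $g(a\wedge c)\le c$. Also $g(a\wedge c)\le g(a)=a$. So $a\wedge c$ is a prefixed point of $g$, and $a\le c$.
\item If $\eta=\nu$, then $f(m,1)$ has first coordinate $m$. It differs from $(m,1)$, because the greatest fixed point of $f$ is $(m,0)$. So it is low. The induction hypothesis for $(\sigma',u[x\mapsto(m,1)],v[x\mapsto a])$ gives $a=g(a)\le c$.
\end{itemize}
This proves the claim.

By hypothesis and Lemma~\ref{lem:double}, $\phi^{M_U}$ is low. The identity substitution, the valuation of $M_U$ and the identity assignment in $T$ form a matching triple. Hence $\phi\le c$.
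\end{proof}

\begin{proposition}[Finite model property]\label{prop:fmp}
If $\psi$ is $\mu$-free and $\phi\fin\psi$, then $\phi\models\psi$.
\end{proposition}
\begin{proof}
Let $N$ be any model. For $\mu$-free $\chi$, put
\[z_\chi=\bigvee\{\delta^N\mid\delta\in\mathcal L_\mu,\ \delta\fin\chi\}.\]
If $\chi$ is a variable or a constant, then $z_\chi\le\chi^N$ by Theorem~\ref{thm:main}. The inequalities of Lemma~\ref{lem:coind} are clear for conjunctions and unfoldings. For boxes and disjunctions they follow from Lemmas~\ref{lem:splitbox} and~\ref{lem:splitjoin}. Hence $\phi^N\le z_\psi\le\psi^N$.
\end{proof}

Theorem~\ref{thm:fmp} now follows. We have $\psi\models\psi^{(n)}$, and $\psi^{(n)}$ is regular. So if $\phi\models\psi$, then every $\phi\vdash\psi^{(n)}$ is derivable by Theorem~\ref{thm:main}. If all these sequents are derivable, then $\phi\fin\psi$, because $\psi$ and $\psi^{(n)}$ agree in lattices with at most $n$ elements. Proposition~\ref{prop:fmp} is the remaining implication.

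\subsection{Incompleteness}
\label{ssec:limits}

\begin{proposition}
The sequent of Theorem~\ref{thm:limits}(1) holds in all finite models and fails in some model.
\end{proposition}
\begin{proof}
In a given model, let $g(z)=p\wedge\Box_iz$ and $c=\nu g$. Then $c\wedge\Box_i^{n+1}\bot=g(c\wedge\Box_i^n\bot)$, so $c\wedge\Box_i^n\bot\le\mu g$ for all $n$. In a finite model, $\mu x.\Box_ix=\Box_i^n\bot$ for some $n$, and the sequent holds.

Now order $\mathbb N$ by divisibility. This is a complete lattice with top $0$ and with greatest common divisors as meets. Multiplication by $2$ preserves all meets. Use it for every box, and let $p=3$. The only fixed point of $\Box_i$ is $0$, and the fixed points of $g(z)=\gcd(3,2z)$ are $1$ and $3$. So the left side is $3$ and the right side is $1$, and the sequent fails.
\end{proof}

\paragraph{The reduction.} Assume $|\Ag|\ge2$. A \emph{block system} consists of $m\ge1$ and a nonempty partial map $P$ from $\Ag^m$ to $\Ag^*$. It rewrites words deterministically by
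\[eu\to uP(e)\qquad(e\in\dom P,\ u\in\Ag^*).\]
A $2$-tag system repeatedly deletes the first two letters of a word and appends a word determined by the first letter. It halts when fewer than two letters remain or the first letter has no production. Cocke and Minsky \cite{CM} effectively reduce the halting problem of Turing machines to that of $2$-tag systems. Coding letters by distinct words in $\Ag^\ell$ turns a $2$-tag system into a block system with $m=2\ell$. So it is $\Pi^0_1$-hard to decide whether a given block system runs forever from a given word.

Fix a block system. Take distinct variables $q,r,s$ and $p_e$ for $e\in\Ag^m$, which we call \emph{markers}. For a marker $c$, put $c^*=c\wedge C(c)$, so that $c^*\models\Box_uc^*$ for all words $u$. Define
\begin{gather*}
f_e(z):=p_e^*\wedge(q^*\vee(r^*\wedge(s^*\vee z))),\qquad
G(y):=\bigvee_{e\in\dom P}f_e(\Box_{P(e)}y),\\
\phi_P:=\nu x.\bigwedge_{e\in\Ag^m}\Box_ef_e(x),\qquad\psi_P:=\nu y.G(y).
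\end{gather*}

\begin{lemma}\label{lem:forward}
If $w_0\to w_1\to\cdots$ is an infinite run, then $\phi_P\models\Box_{w_0}\psi_P$.
\end{lemma}
\begin{proof}
Work in any model, and let $a$ be the value of $\phi_P$. Since $c^*\le\Box_uc^*$, and $\Box_u$ is monotone and preserves meets, we have $f_e(\Box_uz)\le\Box_uf_e(z)$ for all $z$.

Boxes preserve all meets, so there is a least $z$ with $a\le\Box_{w_n}z$ for all $n$. Given $n$, write $w_n=eu$ and $w_{n+1}=uP(e)$. Then
\[a\le\Box_ef_e(a)\le\Box_ef_e(\Box_u\Box_{P(e)}z)\le\Box_{eu}f_e(\Box_{P(e)}z)\le\Box_{w_n}G(z).\]
By minimality, $z\le G(z)$. Thus $z\le\nu G$ and $a\le\Box_{w_0}\nu G$.
\end{proof}

\paragraph{The countermodel.} Let $L$ be the free bounded lattice generated by the markers and by further generators $g_u$, one for each word $u$ of length less than $m$. In $L$, we write $f_e$ for the polynomial $p_e\wedge(q\vee(r\wedge(s\vee z)))$. We use three facts about $L$ (see \cite{Whit} and \cite[Chapter I]{FJN}).
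\begin{itemize}
\item[(W)] If $a\wedge a'\le b_1\vee\dots\vee b_n$, then $a$ or $a'$ is below this join, or $a\wedge a'\le b_j$ for some $j$.
\item[(J)] A generator which is below a finite join is below one of its terms.
\item[(I)] A meet of generators is below a join of generators only if they share a generator.
\end{itemize}
Let $\partial_i$ be the endomorphism of $L$ which fixes the markers and satisfies
\[\partial_ig_u=g_{ui}\quad\text{if }|ui|<m,\qquad\partial_ig_u=f_{ui}(g_\varepsilon)\quad\text{if }|ui|=m.\]
Put $\partial_{i_1\cdots i_n}=\partial_{i_n}\circ\dots\circ\partial_{i_1}$ and $t_w=\partial_wg_\varepsilon$. Each $\partial_u$ commutes with each $f_e$. Hence
\[t_u=g_u\ \text{ if }|u|<m,\qquad t_{eu}=f_e(t_u)\ \text{ if }|e|=m,\qquad\partial_ut_w=t_{wu}.\]

Let $N$ be the complete lattice of nonempty ideals of $L$, with $\Box_iJ=\partial_i^{-1}[J]$. These operations preserve all intersections, and $\Box_wJ=\partial_w^{-1}[J]$. Interpret each marker $c$ as $\dn c$. Since $\dn c\subseteq\Box_i\dn c$, the value of $c^*$ is also $\dn c$. Put $o=\bigvee_ep_e\in L$. Then $G(J)\subseteq\dn o$ for every ideal $J$.

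\begin{lemma}\label{lem:backward}
Let $J\subseteq\dn o$ be an ideal with $t_w\in G(J)$. Then there is $w'$ with $w\to w'$ and $t_{w'}\in J$.
\end{lemma}
\begin{proof}
Since $t_w\le o$, (I) shows that $|w|\ge m$. Write $w=eu$ with $|e|=m$. By the description of finite meets and joins of ideals, there are $z_d\in L$, for $d\in\dom P$, such that
\[\partial_{P(d)}z_d\in J\qquad\text{and}\qquad f_e(t_u)\le\bigvee_{d\in\dom P}f_d(z_d).\]
This join is below both $q\vee r$ and $o$. So it is above neither $p_e$ nor $q$. By (W), $f_e(t_u)\le f_d(z_d)$ for some $d$. Then $p_e\wedge q\le p_d$, so $d=e$. Thus $e\in\dom P$ and $w\to w':=uP(e)$.

Put $t=t_{w'}$ and $z=\partial_{P(e)}z_e\in J$, so that $z\le o$. Applying $\partial_{P(e)}$ gives $f_e(t)\le f_e(z)$. It remains to show $t\le z$. Let $a=r\wedge(s\vee t)$ and $a'=r\wedge(s\vee z)$. Note that $t$ is either some $g_{u'}$, or of the form $p_d\wedge(q\vee\cdots)$ and then above $p_d\wedge q$. We apply (W) four times, excluding alternatives by (I).
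\begin{enumerate}
\item We have $p_e\wedge(q\vee a)\le q\vee a'$. If $p_e\le q\vee a'$, then $p_e\le q\vee r$. If the left side is below $q$, then $p_e\wedge r\wedge s\le q$. If it is below $a'$, then $p_e\wedge q\le r$. All three are impossible, so $a\le q\vee a'$.
\item Thus $r\wedge(s\vee t)\le q\vee a'$. If $r\le q\vee a'$, then $r\le q\vee s\vee o$. If $s\vee t\le q\vee a'$, then $s\le q\vee r$. If $a\le q$, then $r\wedge s\le q$. All three are impossible, so $a\le a'$.
\item Thus $r\wedge(s\vee t)\le s\vee z$. If $r\le s\vee z$, then $r\le s\vee o$. If $a\le z$, then $r\wedge s\le o$. If $a\le s$, then $r\wedge t\le s$. All three are impossible, so $t\le s\vee z$.
\item In particular $t\le s\vee o$, so $t$ has the form $p_d\wedge(q\vee\cdots)$. Neither $q\le s\vee z$ nor $t\le s$ is possible. So $t\le z$ or $p_d\le s\vee z$. In the latter case $t\le p_d\le z$ by (J).\qedhere
\end{enumerate}
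\end{proof}

\begin{proposition}[Incompleteness]
The sequent $\phi_P\vdash\Box_w\psi_P$ is valid iff the block system runs forever from $w$.
\end{proposition}
\begin{proof}
One direction is Lemma~\ref{lem:forward}. For the other, suppose that the sequent holds in $N$. Since $\partial_eg_\varepsilon=f_e(g_\varepsilon)$, we have $\dn g_\varepsilon\subseteq\Box_ef_e(\dn g_\varepsilon)$ for every $e\in\Ag^m$. Hence $g_\varepsilon\in\phi_P^N$, and so $t_w\in J:=\psi_P^N$. Now $J=G(J)\subseteq\dn o$. Repeated application of Lemma~\ref{lem:backward} produces an infinite run from $w$.
\end{proof}

This proves the hardness assertion of Theorem~\ref{thm:limits}(2). For the upper bound, Proposition~\ref{prop:fmp} shows that a sequent between $\mu$-free formulas is valid iff it holds in every finite model, which is a $\Pi^0_1$ condition. Finally, a $\Pi^0_1$-hard set is not recursively enumerable, which gives the last assertion.

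\end{document}
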